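# On the Equivariant Width of Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Weisfeiler-Leman test (GWL) of Joshi et al. (2023) bounds the power of equivariant Graph Neural Networks (GNNs) by letting each node store a geometric object of unlimited size. Its authors found that trained networks lag behind the test, and suggested that geometric information is oversquashed. We prove that geometric oversquashing exists and determine its extent. We allow arbitrary continuous layers and any number of scalar features, and restrict only the *equivariant width* $w$, the dimension of the non-scalar features. We introduce a combinatorial quantity, the *meeting time* $m_w(G)$, and show:

1. No network with fewer than $m_w(G)$ layers separates all conformations of $G$, whatever its tensor order or body order.
2. For $O(d)$ and every connected graph with distinct node labels, exactly $m_w(G)$ layers suffice at width $O_d(w)$, using linear updates of Cartesian vectors.
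3. Matching $t$ iterations of GWL with $T$ layers can require width $\Omega(2^t/T)$ at maximum degree three, although $d$ vector channels suffice for discontinuous layers.
4. A depth-width trade-off persists for well-spaced radial cutoff graphs in three dimensions.

## 1. Introduction

Geometric GNNs for molecules and materials carry two kinds of features. Scalars are unchanged when the system is rotated, while vectors and higher order tensors rotate with it (Thomas et al., 2018; Satorras et al., 2021; Schütt et al., 2021; Batatia et al., 2022). Features of the second kind let distant parts of a system compare their orientations.

Joshi et al. (2023) formalised this advantage with the GWL test. They showed that equivariant GNNs are at most as powerful as GWL, and as powerful when their layers are suitably injective. Their experiments on chains (their Section 5.1) found networks that needed more layers than GWL, which they read as preliminary evidence of oversquashing of geometric information. This leaves two questions: (1) Is there a bottleneck that is specific to equivariant features? (2) If so, how close to GWL can a network of given width come?

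Counting dimensions does not answer them. With enough scalar channels, a node can transmit the entire shape of everything it has seen. All that remains is an orientation, which has three degrees of freedom in $\mathbb R^3$. One might therefore expect a few vectors to be enough. We show that this fails as soon as the layers are continuous.

**Contributions.** We determine the trade-off between depth and equivariant width, graph by graph.

- In Section 3, we define the meeting time and prove that it is a lower bound on depth. For $O(d)$ and labelled graphs, we attain this depth exactly, at the price of a constant factor in width. For $SO(d)$ and bounded degree, we attain it up to constant factors.
- In Section 4, we relate the meeting time to the diameter and the Cheeger constant. Chains need only constant width, whereas trees need width exponential in the number of GWL iterations.
- In Section 5, we construct radial cutoff graphs on $n$ atoms that GWL resolves in $O(n^{1/3})$ iterations, while networks of depth $T$ need $wT=\Omega(n)$.
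- In Section 6, we show that the meeting time also governs universal approximation.

Earlier work is discussed in Appendix A.

## 2. Background

**Geometric Graphs.** Throughout, $\mathfrak G$ is $O(d)$ with $d\ge2$ or $SO(d)$ with $d\ge3$. Let $G$ be a connected graph on a set $V$ of $n\ge2$ nodes with scalar attributes $s_i$. It has diameter $D$ and maximum degree $\Delta$. We call $G$ *labelled* if its attributes are pairwise distinct, as for a protein whose atoms carry their residue number and name. We write $N[A]$ for the set $A$ together with its neighbours, and $N[i]=N[\{i\}]$.

A *conformation* of $G$ is a tuple $X=(x_i)_{i\in V}$ of distinct points in $\mathbb R^d$, and $x_{ij}=x_i-x_j$. Two conformations are *geometrically isomorphic* if they differ by an attribute-preserving automorphism of $G$, an element of $\mathfrak G$ and a translation.

**Geometric GNNs.** A *network* of depth $T$ starts from $h_i^{(0)}=s_i$ and computes

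$$h_i^{(t)}=F_t\Big(h_i^{(t-1)},\ \{\!\!\{(h_j^{(t-1)},x_{ij}) : j \text{ adjacent to } i\}\!\!\}\Big),\qquad 1\le t\le T. \tag{1}$$

The feature $h_i^{(t)}$ lies in a finite-dimensional orthogonal representation $\rho_t$ of $\mathfrak G$. The map $F_t$ is $\mathfrak G$-equivariant, and is continuous wherever all $x_{ij}\neq0$.

Each $\rho_t$ splits into its fixed subspace, the *scalars*, and the orthogonal complement $W_t$. The *equivariant width* is $\max_t\dim W_t$. For example, $c$ vector channels have width $cd$. The *output* is the multiset of the scalar parts of the $h_i^{(T)}$, to which any readout may be applied. We do not restrict the number of scalars, the tensor order, the body order or the cost of computing $F_t$.

**Completeness.** A network is *complete on $G$* if any two conformations with the same output are geometrically isomorphic. Thus one network must separate all pairs. For an integer $w\ge0$, let $T_w(G)$ be the least depth of a complete network of equivariant width at most $w$, or $\infty$ if there is none.

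**GWL.** The test replaces $F_t$ by a map that stores its whole input, and colours each node by the $\mathfrak G$-orbit of the stored object. We run it for a prescribed number of iterations. Summing relative positions along walks shows that the colour of $i$ after $t$ iterations determines the attributed points within $t$ hops of $i$, relative to $x_i$ and up to $\mathfrak G$.

On a labelled graph, GWL therefore separates all conformations once $t$ reaches the radius. For $O(d)$, $\lceil D/2\rceil$ iterations suffice, since every pairwise distance is then known to some node.

## 3. The Meeting Time of a Graph

**Intuition.** Lay the graph flat in a plane, and lift the nodes of a set $A$ out of the plane by heights $u\in\mathbb R^A$. Scalars can announce everything about $u$ except its overall sign. The sign must travel in non-scalar features, and the components that carry it are odd functions of $u$. By the Borsuk-Ulam theorem, any $|A|-1$ continuous odd functions vanish together at some $u\ne0$. An adversary can therefore erase the sign at any prescribed set of fewer than $|A|/w$ node-layer pairs.

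Now lift two sets. If the two signs never arrive at the same node in the same layer, the network cannot tell whether the sets were lifted to the same side. The following definition records this game.

**Definition 1.** A *flood* of length $T$ consists of a nonempty *source* $A\subseteq V$ and sets

$$Q_0=\emptyset,\qquad P_t=N[A\cup Q_{t-1}],\qquad Z_t\subseteq P_t,\qquad Q_t=P_t\setminus Z_t\qquad(1\le t\le T),$$

with $Z_T=\emptyset$. The nodes of $Z_t$ are *blocked* at time $t$. The *cost* is $\kappa=\sum_t|Z_t|$, and the flood is *$w$-admissible* if $w\kappa<|A|$.

Several floods *meet* if, for some $t$, their sets $P_t$ have a common node. The **meeting time** $m_w(G)$ is the least $T\ge1$ such that every two $w$-admissible floods of length $T$ meet, or $\infty$ if there is no such $T$.

The meeting time is non-increasing in $w$ and depends only on the adjacency structure of $G$.

### 3.1 Characterising the depth of complete networks

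Proofs are given in Appendices B and C.

**Theorem 2.** *For every connected attributed graph $G$ and every $w\ge0$,*

$$T_w(G)\ge m_w(G).$$

For the full orthogonal group and labelled graphs, there is no other obstruction.

**Theorem 3.** *Let $\mathfrak G=O(d)$. There is a constant $C=C(d)$ such that, for every connected labelled graph $G$ and every $w\ge0$,*

$$T_{Cw}(G)\le m_w(G).$$

*The non-scalar features can be taken to be Cartesian vectors, updated linearly with coefficients that depend only on the labels and the layer.*

Together, the theorems determine the least equivariant width of a complete network **at every depth and on every labelled graph**, up to the factor $C$. No bound on the degree is needed.

For rotations alone, the network must also detect chirality.

**Theorem 4.** *Let $\mathfrak G=SO(d)$. There is a constant $C=C(d)$ such that, for every connected labelled graph $G$ and every $w\ge1$,*

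$$T_{C\Delta w}(G)\le4(d+1)\,m_w(G).$$

## 4. Understanding Geometric Oversquashing via the Meeting Time

**Overview.** We estimate the meeting time, and then examine the roles of bottlenecks, feature type and continuity. Proofs are given in Appendix D.

### 4.1 Role of bottlenecks: from chains to trees

Let $\phi=\min_{0<|S|\le n/2}e(S,V\setminus S)/|S|$ be the Cheeger constant of $G$, where $e$ counts edges between two sets.

**Proposition 5.**

1. *$m_0(G)=1$ if $D\le2$, and $m_0(G)=\infty$ otherwise.*
2. *For $w\ge1$, $\ \lceil D/2\rceil\le m_w(G)\le\lceil D/2\rceil+\lfloor (n-1)/w\rfloor$.*
3. *For $w\ge1$, $\ 1+(\phi^{-1}-1)/w\le m_w(G)\le1+4\Delta\phi^{-1}\ln n$.*
4. *If $G$ is a path and $w\ge2$, then $m_w(G)=\lceil D/2\rceil$.*

Parts 1 and 2 show that the meeting time interpolates between the two regimes of Joshi et al. For $O(d)$, invariant networks ($w=0$) can be complete on a labelled graph exactly when its diameter is at most two. Very wide networks attain the GWL depth $\lceil D/2\rceil$. By part 3, at bounded degree and any sufficiently large constant width, the depth needed is $1/\phi$ up to a factor $O(\log n)$.

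By part 4, constant width attains the GWL depth on labelled chains of any length for $O(d)$. Branching graphs behave very differently.

**Corollary 6.** *Let $G$ be the labelled complete binary tree of height $t\ge2$. GWL separates all its conformations in $t$ iterations, but every complete network of depth $T$ and equivariant width $w$ satisfies*

$$w(T-1)\ge2^t-2.$$

*For all $w$ above a constant depending on $d$, we have $T_w(G)=\Theta_d(t+2^t/w)$.*

### 4.2 Role of tensor order and body order: constant factors only

Suppose that some $O(d)$-equivariant network of width $w$ and depth $T$ is complete on a labelled graph. By Theorems 2 and 3, so is a network of width at most $Cw$ and depth at most $T$ with linear vector updates. Higher order tensors and many-body messages thus save at most a constant factor in equivariant width.

Our constant $C$ is large. For the worst case over graphs, the same construction has small constants.

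**Proposition 7.** *Let $\mathfrak G=O(d)$ and $c\ge2d+2$. Every connected labelled graph has a complete network with $c$ vector channels and depth at most*

$$\lceil D/2\rceil+\frac{(2d+2)\,n}{c-2d-1}.$$

*On complete binary trees, every complete network whose non-scalar features are $c$ vector channels has depth at least $\max\{\lceil D/2\rceil,\ 1+(n-3)/(2c)\}$.*

In three dimensions, the upper bound is $\lceil D/2\rceil+8n/(c-7)$.

### 4.3 Role of continuity: frames cannot be passed on

**Proposition 8.** *If the maps $F_t$ may be discontinuous, then on any labelled graph a network with $d$ vector channels and $t$ layers separates all pairs of conformations that $t$ iterations of GWL separate.*

**Practical Implications.** The gap in Corollary 6 is invisible to an analysis based on injective hash functions. It affects all continuous layers of the form (1), and adding scalar channels does not reduce it. Within this model, the remedies are more equivariant channels, more layers, or a graph with a smaller meeting time.

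## 5. A Synthetic Example with Radial Cutoffs

**Overview.** The proof of Theorem 2 perturbs flat or collinear conformations. The obstruction also occurs for solid, well-spaced structures whose edges come from a cutoff. A two-fold rotation axis through a narrow linker is enough.

**Construction.** For an integer $b\ge1$, take the lattice points

$$\{-b,\dots,b\}^2\times\{\pm2,\pm3,\dots,\pm(2b+2)\}\quad\cup\quad\{(0,0,-1),(0,0,0),(0,0,1)\}.$$

They form two cubes joined by a linker, with $n=2(2b+1)^3+3$ atoms. Two different atoms receive the same attribute exactly when the half-turn about the third axis exchanges them. Join atoms at distance at most $1.2$. The graph has maximum degree six and is unchanged if each atom moves by at most $0.05$.

**Theorem 9.** *Let $\mathfrak G$ be $O(3)$ or $SO(3)$. For every network with $w(T-1)\le(n-3)/4$, there are two conformations, with every atom within $0.05$ of its lattice site, such that:*

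1. *the network gives them the same output;*
2. *GWL distinguishes them in $4b+2=O(n^{1/3})$ iterations;*
3. *they coincide on one cube, and at least $(n-3)/8$ atoms of the other differ in position by at least $0.05$.*

Keeping within a constant factor of this GWL depth therefore takes width $\Omega(n^{2/3})$. The proof is in Appendix B.

## 6. Pairwise Discrimination and Uniform Approximation

**Overview.** Joshi et al. (2023, Section 6), following Chen et al. (2019), show that a pairwise discriminating class becomes universal when finitely many of its members are run in parallel and fed to a multilayer perceptron (MLP). Running networks in parallel adds their widths. The next result, proved in Appendix D, shows that this cost cannot be avoided.

**Proposition 10.** *Let $\mathfrak G=O(d)$ and let $G$ be connected and labelled.*

1. *Each pair of non-isomorphic conformations is separated by some network with one vector channel and depth $\lceil D/2\rceil$.*
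2. *There is a compact set of conformations on which every network of width at most $w$ and depth less than $m_w(G)$, with any readout, has uniform error at least $2$ in predicting the entries of the squared distance matrix.*
3. *If $m_w(G)<\infty$, one network of width at most $Cw$ and depth $m_w(G)$, followed by a suitable MLP, approximates any continuous invariant function on any compact set of conformations.*

## 7. Conclusion

We have identified the price of matching GWL with continuous layers. It is governed by the meeting time, and on labelled graphs it is attained, up to constants, by linear message passing on vectors.

**Future Work.** It remains to find the best constant in Theorem 3, an exact depth formula for $SO(d)$, and a matching upper bound for graphs with repeated attributes.

## Appendix A. Discussion

**Related Work.** The closest result on sparse geometric graphs is due to Sverdlov and Dym (2025). They separate all *generic* connected geometric graphs, without labels, using depth $d+1$ and $2nd+1$ vector channels. We treat all conformations and find the necessary width at each depth. Dym et al. (2026) give a complete vector-valued architecture with all-to-all message passing. Hordan et al. (2026) bound the polynomial degree and tensor order needed for completeness, and their lower bounds concern polynomial invariants and MACE. The aggregator bound $nd-d(d-1)/2$ of Joshi et al. counts invariant outputs, so it does not constrain the equivariant width.

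For non-geometric GNNs, oversquashing was named by Alon and Yahav (2021), and related to bottlenecks through sensitivity estimates by Topping et al. (2022) and Di Giovanni et al. (2023). Loukas (2020) proved depth-width trade-offs through communication complexity. These arguments bound the derivatives or the total message size, both of which are unrestricted here.

Several ideas in our proofs come from elsewhere:

- The ambiguity of a relative sign underlies the complement property in phase retrieval (Balan et al., 2006). Topological obstructions to continuous frames were studied by Dym et al. (2024).
- Our network combines multi-channel vector features (Levy et al., 2023) with random linear network coding (Ho et al., 2006).
- Lemma 13 is a dimension count in the style of Balan et al. (2006) and Dym and Gortler (2025).
- Lemma 15 uses the isotropic position of Forster (2002). Its last step is a special case of known results on homogeneous subsets in semialgebraic relations (Alon et al., 2005; Fox et al., 2012), which we prove directly.

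**Limitations.** *Are the hard conformations typical?* We do not claim so. They depend on the network and are non-generic. Our bounds concern completeness and uniform error, and do not explain the particular training failures reported by Joshi et al.

*Is the optimal network practical?* Its coefficients depend on the graph, our constant in Theorem 3 is $d^{O(d)}$, and we do not bound its numerical conditioning.

*Which models are covered?* The lower bounds apply to local layers of the form (1) with a readout of scalars, as in the GWL framework. Global pooling of non-scalar features and precomputed non-local inputs lie outside this model.

## Appendix B. Lower Bound Proofs (Sections 3.1 and 5)

### B.1 Hiding a relative sign

We use a standard product form of the Borsuk-Ulam theorem (see Fadell and Husseini, 1988).

**Lemma 11.** *Let $f:S^p\times S^q\to\mathbb R^p$ and $g:S^p\times S^q\to\mathbb R^q$ be continuous. Suppose $f$ is odd in the first variable and even in the second, while $g$ is even in the first and odd in the second. Then $f$ and $g$ have a common zero.*

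*Proof.* The pair $(f,g)$ is a section of $L_1^{\oplus p}\oplus L_2^{\oplus q}$ over $\mathbb{RP}^p\times\mathbb{RP}^q$, where $L_1,L_2$ are the tautological line bundles. The top Stiefel-Whitney class of this bundle is $a^pb^q$, which is nonzero in $\mathbb F_2[a,b]/(a^{p+1},b^{q+1})$. Hence every section has a zero. ∎

Let $R\in\mathfrak G$ satisfy $R^2=I$. Let $\sigma$ be an attribute-preserving automorphism of $G$ with $\sigma^2=\mathrm{id}$. Define an involution $\theta$ on positions and features by

$$(\theta X)_i=Rx_{\sigma(i)},\qquad(\theta h^{(t)})_i=\rho_t(R)\,h^{(t)}_{\sigma(i)}.$$

Every layer commutes with $\theta$, and $\theta h^{(0)}=h^{(0)}$.

**Lemma 12.** *Consider two floods of length $T$ that do not meet. Suppose their sources $A^1,A^2$ are $\sigma$-invariant, and that $\sigma$ fixes every blocked node. Put $p_a=w\kappa^a$, where $\kappa^a$ is the cost of flood $a$.*

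*For $a=1,2$, let $N_a>p_a$, and let $\xi^a:\mathbb R^{N_a}\to(\mathbb R^d)^n$ be a linear map whose values are supported on $A^a$ and satisfy $\theta\xi^a=-\xi^a$. Let $\theta X^0=X^0$, and suppose that*

$$X(u,v)=X^0+\xi^1(u)+\xi^2(v)$$

*is a conformation for all $u\in[-1,1]^{N_1}$ and $v\in[-1,1]^{N_2}$.*

*Then, for every network of depth $T$ and equivariant width at most $w$, there are such $u,v$ for which $X(u,v)$ and $X(-u,v)$ have the same output. Moreover, all but at most $p_1$ coordinates of $u$, and all but at most $p_2$ coordinates of $v$, equal $\pm1$.*

*Proof.* **A censored computation.** Run the network on $X(u,v)$ with one change. Let $\tilde h_i^{(t)}$ be the value produced by $F_t$. If $i\in Z^1_t\cup Z^2_t$, pass on only

$$\bar h_i^{(t)}=\tfrac12\big(I+\rho_t(R)\big)\tilde h_i^{(t)},$$

and discard $\tfrac12(I-\rho_t(R))\tilde h_i^{(t)}$, which lies in $W_t$. At other nodes, pass on $\bar h_i^{(t)}=\tilde h_i^{(t)}$.

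All these values are continuous in $(u,v)$. Censoring commutes with $\theta$, and $\theta X(u,v)=X(-u,-v)$. Therefore

$$\tilde h^{(t)}(-u,-v)=\theta\tilde h^{(t)}(u,v). \tag{2}$$

**Parity.** We claim that $\tilde h_i^{(t)}$ is even in $u$ for $i\notin P^1_t$, that $\bar h_i^{(t)}$ is even in $u$ for $i\notin Q^1_t$, and that the same holds for $v$ and the second flood.

The initial features are constant. Assume the statements about $\bar h^{(t-1)}$. If $i\notin P^1_t$, then $N[i]$ avoids $A^1\cup Q^1_{t-1}$, so every input to $F_t$ at $i$ is even in $u$. Hence $\tilde h_i^{(t)}$ and $\bar h_i^{(t)}$ are even in $u$. The same argument applies to $v$ when $i\notin P_t^2$.

If $i\in P^1_t$, then $i\notin P^2_t$, because the floods do not meet. Evenness in $v$ and (2) give

$$\tilde h_i^{(t)}(-u,v)=\rho_t(R)\,\tilde h_{\sigma(i)}^{(t)}(u,v)\qquad(i\in P^1_t). \tag{3}$$

For $i\in Z^1_t$ we have $\sigma(i)=i$. By (3), the retained part is even in $u$ and the discarded part is odd in $u$. Both parts are even in $v$. The argument for $Z^2_t$ is symmetric, and the claim follows.

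Collect the parts discarded along the first flood, padded with zeros, into $f(u,v)\in\mathbb R^{p_1}$. Define $g(u,v)\in\mathbb R^{p_2}$ from the second flood in the same way. These maps have the parities required in Lemma 11.

**Choosing $u$ and $v$.** For $p<N$, identify $S^p$ with the real polynomials $\pi$ of degree at most $p$ whose coefficient vector has unit length. At most $p$ of the values $\pi(1),\dots,\pi(N)$ vanish. By compactness, the $(p+1)$-th smallest of their absolute values is at least some $\eta>0$ independent of $\pi$. Clipping each $\pi(j)/\eta$ to $[-1,1]$ defines a continuous odd map $S^p\to[-1,1]^N$. Each of its values has all but at most $p$ coordinates equal to $\pm1$.

Compose $f$ and $g$ with two such maps and apply Lemma 11. We obtain $(u,v)$ of the required form at which all discarded parts vanish. They also vanish at $(-u,v)$, so on both inputs the censored computation is the true one.

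Outside $P^1_T$, the final features agree. On the $\sigma$-invariant set $P^1_T$, equation (3) shows that the final scalars are permuted by $\sigma$. The outputs are therefore equal. ∎

### B.2 Proof of Theorem 2

Let $1\le T<m_w(G)$, and take two $w$-admissible floods of length $T$ that do not meet. Their sources are disjoint.

Let $\sigma=\mathrm{id}$. Take $R=\mathrm{diag}(-1,1,\dots,1)$ for $O(d)$, and $R=\mathrm{diag}(-1,-1,1,\dots,1)$ for $SO(d)$. In both cases $R$ fixes the last coordinate axis. Choose a conformation $X^0$ on that axis in which the distances of any two different pairs of nodes differ by at least $5$.

Let $\xi^1(u)$ move each $i\in A^1$ by $u_i$ along the first axis, and define $\xi^2$ likewise. Admissibility says that $N_a=|A^a|>p_a$. Lemma 12 gives conformations $X(u,v)$ and $X(-u,v)$ with equal outputs, and nodes $i\in A^1$, $j\in A^2$ with $|u_i|=|v_j|=1$.

In both conformations, every distance is within $2$ of its value in $X^0$. A geometric isomorphism between them would thus map every unordered pair of nodes to itself. But the two squared distances between $i$ and $j$ differ by

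$$\big|(u_i-v_j)^2-(u_i+v_j)^2\big|=4.$$

Hence the network is not complete. ∎

**Remark.** The discarded parts lie in the $(-1)$-eigenspace of $\rho_t(R)$. For $O(d)$ and $c$ vector channels, this space has dimension $c$. Such a network therefore needs depth at least $m_c(G)$.

### B.3 Proof of Theorem 9

Let $X^0$ be the lattice conformation, let $R=\mathrm{diag}(-1,-1,1)$, and let $\sigma$ be the induced permutation. Let $A^1$ consist of the atoms at height at least $3$, and $A^2$ of those at height at most $-3$. Then $|A^a|=2b(2b+1)^2\ge(n-3)/3$.

In the first flood, block $(0,0,1)$ whenever it is reached at a time $t<T$. In the second, do the same with $(0,0,-1)$. Each cost is at most $T-1$. The floods stay at positive and negative heights respectively, so they do not meet.

Put $\varepsilon=1/40$. The columns of $\xi^a$ are the following linearly independent displacements.

- For each two-element orbit $\{i,\sigma(i)\}\subseteq A^a$, with a fixed representative $i$, and each of the three coordinate vectors $e$: move $i$ by $\varepsilon e$ and $\sigma(i)$ by $-\varepsilon Re$.
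- For each atom of $A^a$ on the axis and each of the first two coordinate vectors $e$: move the atom by $\varepsilon e$.

Each is negated by $\theta$, and $N_a\ge\frac32|A^a|\ge(n-3)/2$. In $X(u,v)$, no atom moves by more than $\sqrt3\varepsilon<0.05$.

Since $p_a\le(n-3)/4$, Lemma 12 gives $X(u,v)$ and $X(-u,v)$ with equal outputs, where $u$ and $v$ each have at least $(n-3)/4$ coordinates equal to $\pm1$. Each orbit carries at most two coordinates per atom. This proves parts 1 and 3.

Suppose the two conformations were geometrically isomorphic. The isomorphism maps each atom $i$ to $i$ or $\sigma(i)$, and atoms at heights between $-2$ and $2$ have not moved. The isometry therefore fixes the third axis pointwise. It sends each of $(1,0,2)$, $(0,1,2)$ and $(1,1,2)$ to itself or to its image under $R$, so by linearity it is $I$ or $R$. As atoms remain near their sites, the permutation is correspondingly $\mathrm{id}$ or $\sigma$. Thus $X(-u,v)$ equals $X(u,v)$ or $X(-u,-v)$. This forces $u=0$ or $v=0$, a contradiction.

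Finally, the atom at the origin has a unique attribute, and every atom is within $4b+2$ hops of it. Its GWL colour after $4b+2$ iterations determines the attributed point set up to $\mathfrak G$, and hence the cutoff graph. This proves part 2. ∎

## Appendix C. Upper Bound Proofs (Section 3.1)

The network forwards generic linear combinations of positions. We show that these rarely lose information about any low-dimensional subspace. The places where they do lose it will be the blocked nodes of admissible floods.

### C.1 A linear message passing network

Let $e_j$ denote the standard basis vectors of $\mathbb R^n$. For $\alpha\in\mathbb R^n$ and $i\in V$, define

$$\mu(\alpha)=\sum_j\alpha_j,\qquad p_i(\alpha)=\sum_j\alpha_jx_{ji},\qquad q_i(\alpha)=\sum_j\alpha_j\|x_{ji}\|^2.$$

These are linear in $\alpha$, and $p_j(e_j)=0$, $q_j(e_j)=0$. They can be moved across an edge by

$$p_i(\alpha)=p_j(\alpha)+\mu(\alpha)x_{ji},\qquad q_i(\alpha)=q_j(\alpha)+2\langle p_j(\alpha),x_{ji}\rangle+\mu(\alpha)\|x_{ji}\|^2. \tag{4}$$

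**Codes.** A *code* with $c$ channels and length $T$ assigns lists of vectors in $\mathbb R^n$ to the pairs $(i,t)$, recursively in $t$.

- The *input list* $I_{i,t}$ contains $e_j$ for all $j\in N[i]$. If $t\ge2$, it also contains the outputs of $(j,t-1)$ for all $j\in N[i]$.
- For $t<T$, the $c$ *outputs* of $(i,t)$ are linear combinations of its inputs, given by a matrix $M_{i,t}\in\mathbb R^{c\times|I_{i,t}|}$.

The code does not depend on the conformation.

**The network.** After layer $t<T$, node $i$ holds its label and the values $p_i(\alpha),q_i(\alpha)$ for each output $\alpha$ of $(i,t)$. By (4), in layer $t$ it can compute these values for every $\alpha\in I_{i,t}$, and hence for its outputs. The vector updates are linear, and the equivariant width is $cd$.

In each layer, node $i$ also appends to a scalar *record* the numbers

$$\Lambda_X(\alpha,\beta):=\sum_{j,l}\alpha_j\beta_l\|x_{jl}\|^2=\mu(\beta)q_i(\alpha)+\mu(\alpha)q_i(\beta)-2\langle p_i(\alpha),p_i(\beta)\rangle$$

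for all $\alpha,\beta\in I_{i,t}$. For $SO(d)$, it also records

$$\Omega_X(\alpha^0,\dots,\alpha^d):=\det\Big[\big(\mu(\alpha^s),\textstyle\sum_j\alpha^s_jx_j\big)\Big]_{s=0}^d=\det\Big[\big(\mu(\alpha^s),p_i(\alpha^s)\big)\Big]_{s=0}^d$$

for all $\alpha^0,\dots,\alpha^d\in I_{i,t}$. The final scalars of a node are its label and its record.

These layers have the form (1). Choose polynomials that act as indicator functions on the finitely many labels. Use them to place each neighbour's message in its own slot of a sum, and to select the update belonging to the receiving node. The resulting $F_t$ is polynomial and equivariant.

By multilinearity, **if $X$ and $X'$ have the same output, then $\Lambda_X-\Lambda_{X'}$ vanishes on the span of every input list.** For $SO(d)$, so does $\Omega_X-\Omega_{X'}$.

### C.2 Generic codes rarely lose information

Let $U\subseteq\mathbb R^n$ be a subspace, and let $\operatorname{supp}U$ be the set of coordinates on which some element of $U$ is nonzero. Vectors $\alpha,\beta$ *agree on $U$* if $\alpha-\beta\in U^\perp$.

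For $t<T$, we say that $(i,t)$ *drops* $U$ if some $u\in U$ is orthogonal to all its outputs but not to all its inputs. If there is no drop, the inputs and outputs span the same space of linear functionals on $U$. Every linear combination of the inputs then agrees on $U$ with a linear combination of the outputs.

**Lemma 13.** *Let $c\ge r\ge1$. For almost every choice of the matrices $M_{i,t}$, every subspace $U$ of dimension at most $r$ is dropped at no more than $r|\operatorname{supp}U|/(c-r+1)$ pairs $(i,t)$.*

*Proof.* We use two standard facts (Bochnak et al., 1998). Projections do not increase the dimension of a semialgebraic set. Its dimension is at most that of its projection plus the largest dimension of a fibre.

Let $\mathcal M$ be the space of all choices of matrices. Fix $S\subseteq V$ and a set $Z$ of pairs $(i,t)$, $t<T$, with $(c-r+1)|Z|>r|S|$. Consider triples $(Y,\lambda,M)$, where $Y\in\mathbb R^{n\times r}$ vanishes outside the rows in $S$, $\lambda=(\lambda_z)_{z\in Z}$ is a tuple of unit vectors in $\mathbb R^r$, and $M\in\mathcal M$. Let $\Gamma$ be the semialgebraic set of triples such that, for each $z\in Z$,

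$$b_z:=\big(\langle\alpha,Y\lambda_z\rangle\big)_{\alpha\in I_z}\ne0\qquad\text{and}\qquad M_zb_z=0.$$

If a subspace of dimension at most $r$ with support $S$ is dropped throughout $Z$, then $M$ lies in the projection of $\Gamma$: take $Y$ whose columns span that subspace.

Fix $(Y,\lambda)$ and choose the matrices layer by layer. The vector $b_z$ depends only on matrices of earlier layers. For $z\in Z$, the conditions therefore either fail or confine $M_z$ to a subspace of codimension $c$. Hence

$$\dim\Gamma\le r|S|+(r-1)|Z|+\dim\mathcal M-c|Z|<\dim\mathcal M.$$

The projection of $\Gamma$ to $\mathcal M$ has measure zero. There are finitely many choices of $(S,Z)$. ∎

For a nonempty $A\subseteq V$, the *flood of $(A,U)$* has source $A$, and blocks $i\in P_t$ exactly when $t<T$ and $(i,t)$ drops $U$.

**Lemma 14.** *In the flood of $(A,U)$, if $i\in P_t$, then some $\alpha\in\operatorname{span}I_{i,t}$ agrees on $U$ with $e_j$ for some $j\in A$.*

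*Proof.* Use induction on $t$. If $i\in N[A]$, such an $e_j$ is itself an input. Otherwise $i\in N[i']$ for some $i'\in Q_{t-1}$. A suitable vector lies in the span of the inputs of $(i',t-1)$. There is no drop at that pair, so a suitable vector also lies in the span of its outputs. These outputs are inputs of $(i,t)$. ∎

### C.3 Finding large sources

Lemma 13 bounds the cost of a flood by the support of a subspace. For admissibility, we need a source whose size is comparable to that support.

**Lemma 15.** *For all $k,r\ge1$ there is an integer $K=K(k,r)$ with the following property. Let $U_0\subseteq\mathbb R^n$ have dimension at most $r$. Let $\Phi$ be a nonzero $k$-linear form on $\mathbb R^n$ that vanishes whenever one argument lies in $U_0^\perp$.*

*Then there are nonempty sets $A^1,\dots,A^k\subseteq V$ and subspaces $U^1,\dots,U^k\subseteq U_0$ such that:*

1. *$|\operatorname{supp}U^a|\le K|A^a|$ for each $a$;*
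2. *$\Phi(\alpha^1,\dots,\alpha^k)\ne0$ whenever each $\alpha^a$ agrees on $U^a$ with some $e_{j_a}$, $j_a\in A^a$.*

*Proof.* **Step 1: separating scales.** Given $U_s\ne0$, choose a proper subspace $U_{s+1}\subsetneq U_s$ maximising

$$(r+1)^{\dim U_{s+1}}\,|E_s|,\qquad E_s:=\operatorname{supp}U_s\setminus\operatorname{supp}U_{s+1}.$$

Continue until the zero subspace is reached. Comparison with the choice $U_{s+1}=0$ gives

$$|\operatorname{supp}U_s|\le(r+1)^r|E_s|. \tag{5}$$

Put $L_s=U_s\cap U_{s+1}^\perp$, so that $U_s^\perp=U_0^\perp\oplus L_0\oplus\dots\oplus L_{s-1}$. For $j\in E_s$, the vector $e_j$ lies in $U_{s+1}^\perp=U_s^\perp\oplus L_s$ but not in $U_s^\perp$. Let $y_j\neq0$ be its component in $L_s$.

For nonzero $u\in L_s$, we have $\langle y_j,u\rangle=u_j$. The indices in $E_s$ where this vanishes form the set $\operatorname{supp}U_s\setminus\operatorname{supp}(U_{s+1}+\mathbb Ru)$. That set is empty if $U_{s+1}+\mathbb Ru=U_s$, and otherwise maximality bounds its size. In both cases,

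$$|\{j\in E_s:\langle y_j,u\rangle=0\}|\le|E_s|/(r+1). \tag{6}$$

Choose $(s_1,\dots,s_k)$ with the least sum such that $\Phi$ is not identically zero on $L_{s_1}\times\dots\times L_{s_k}$. Set $U^a=U_{s_a}$.

Suppose each $\alpha^a$ agrees on $U^a$ with $e_{j_a}$, where $j_a\in E_{s_a}$. Then $\alpha^a\in y_{j_a}+U_{s_a}^\perp$. In the multilinear expansion, every term but one has an argument in $U_0^\perp$ or a smaller index sum. Hence

$$\Phi(\alpha^1,\dots,\alpha^k)=\Phi(y_{j_1},\dots,y_{j_k}). \tag{7}$$

**Step 2: isotropic position.** Fix $s$, and write $L=L_s$, $E=E_s$. We claim that $L$ has an inner product in which the normalised vectors $\hat y_j$ satisfy

$$\frac1{|E|}\sum_{j\in E}\langle\hat y_j,z\rangle^2=\frac1{\dim L}\ge\frac1r\qquad\text{for all unit vectors }z. \tag{8}$$

Consider $f(g)=|E|^{-1}\sum_j\log\|gy_j\|$ on $SL(L)$. By (6) and compactness, there is $\eta>0$ such that each unit $z$ has $|\langle y_j,z\rangle|\ge\eta$ for a fraction at least $r/(r+1)$ of the indices.

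Let $\gamma\ge1$ be the largest singular value of $g$. Taking $z$ to be a corresponding right singular vector gives $\|gy_j\|\ge\gamma\eta$ for those indices. For all indices, $\|gy_j\|\ge\gamma^{-(r-1)}\|y_j\|$. Therefore

$$f(g)\ge\frac{\log\gamma}{r+1}-O(1),$$

with a constant independent of $g$. So $f$ attains its minimum at some $g$.

Differentiating $f(e^{\tau B}g)$ at $\tau=0$, for all traceless $B$, shows that the average of $(gy_j)(gy_j)^\top/\|gy_j\|^2$ is a multiple of the identity. Its trace is one. The inner product $\langle g\,\cdot,g\,\cdot\rangle$ thus satisfies (8).

**Step 3: choosing the sources.** Give each $L_{s_a}$ this inner product. Rescale $\Phi$ so that its maximum on tuples of unit vectors in $L_{s_1}\times\dots\times L_{s_k}$ is $1$.

Put $\delta=(2r)^{-k/2}/(2k)$. Partition each unit sphere into at most $J=\lceil(1+4/\delta)^r\rceil$ cells of diameter at most $\delta$. Call a cell in $L_{s_a}$ *heavy* if it contains $\hat y_j$ for at least $|E_{s_a}|/(2rJ)$ indices $j\in E_{s_a}$. The other cells hold a fraction at most $1/(2r)$ of the indices. By (8), for each unit $z$ there is a $\hat y_j$ in a heavy cell with $|\langle\hat y_j,z\rangle|\ge(2r)^{-1/2}$.

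Start with unit vectors on which $\Phi=1$, and replace them one at a time by vectors $\hat y_j$ in heavy cells. With the other arguments fixed, $\Phi$ is a linear functional whose norm is at least its current absolute value. Each replacement can therefore be made to lose a factor at most $(2r)^{1/2}$. We end with $|\Phi|\ge(2r)^{-k/2}$.

Let $A^a\subseteq E_{s_a}$ consist of the indices in the cell of the $a$-th chosen vector. Moving all arguments within their cells changes $\Phi$ by at most $k\delta<(2r)^{-k/2}$. With (7), this proves part 2. By (5), part 1 holds with $K=2rJ(r+1)^r$. ∎

### C.4 Proof of Theorem 3

If $w=0$ and $m_0(G)$ is finite, then $D\le2$ and $m_0(G)=1$ by Proposition 5(1). The network of length one records all pairwise distances and has no non-scalar features.

Let $w\ge1$ and $T=m_w(G)$, which is finite by Proposition 5(2). Put $r=2d+2$, $K=K(2,r)$ and $c=r+rKw$. Take a code satisfying Lemma 13. Its network has equivariant width at most $Cw$, where $C=dr(K+1)$.

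Suppose $X$ and $X'$ have the same output, and let $\Phi=\Lambda_X-\Lambda_{X'}$. Let $U_0$ be spanned by the all-ones vector, the $2d$ coordinate columns of $X$ and $X'$, and the vector $(\|x_j\|^2-\|x'_j\|^2)_j$. Then $\dim U_0\le r$. Expanding the squared distances shows that $\Phi$ vanishes when either argument lies in $U_0^\perp$.

Assume $\Phi\ne0$, and take $A^a,U^a$ from Lemma 15. The flood of $(A^a,U^a)$ has cost $\kappa^a$ satisfying

$$w\kappa^a\le\frac{wr\,|\operatorname{supp}U^a|}{c-r+1}\le\frac{rKw}{rKw+1}\,|A^a|<|A^a|.$$

Both floods are $w$-admissible, so they meet at some node $i$ and time $t$. By Lemmas 14 and 15, $\Phi$ does not vanish on $\operatorname{span}I_{i,t}$. This contradicts the equality of the records.

Hence $\Phi=0$. All labelled pairwise distances agree, so $X$ and $X'$ differ by an isometry. ∎

### C.5 Proof of Theorem 4

Define $m_w^{(k)}(G)$ as in Definition 1, with $k\ge2$ floods in place of two. Repeating a flood shows that $m_w^{(k)}\ge m_w$.

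**Lemma 16.** *For $w\ge1$ and $w'=3k(\Delta+1)w$, we have $m^{(k)}_{w'}(G)\le4k\,m_w(G)$.*

*Proof.* Let $T=m_w(G)$. Suppose that $k$ floods of length $4kT$ are $w'$-admissible and do not meet. For each flood, let $\psi(i)$ count the times $t\in\{1,\dots,4kT\}$ with $i\notin A\cup Q_t$.

Since $A\cup Q_t\subseteq P_t$, the $k$ values of $\psi(i)$ sum to at least $4kT$ at every node. Thus, for one flood, the set $B_0=\{i:\psi(i)\ge4T\}$ has at least $n/k$ nodes. Fix that flood, with source $A$ and cost $\kappa$. Let $z(i)$ be the number of times it blocks $i$. Then $\sum_iz(i)=\kappa<n/w'$, and $\psi=0$ on $A$.

If $i\in A\cup Q_t$ with $t<4kT$, and $j\in N[i]$, then $j\in Q_{t+1}\cup Z_{t+1}$. Counting such times gives

$$\psi(j)\le\psi(i)+1+z(j)\qquad(j\in N[i]). \tag{9}$$

We now construct two $w$-admissible floods of length $T$ that do not meet.

**The first flood** has source $A$. At time $s<T$, it blocks the nodes of its reached set $P'_s$ with $\psi>s$. Hence $\psi\le s-1$ on $A\cup Q'_{s-1}$, and (9) gives

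$$\psi(i)\le s+z(i)\qquad(i\in P'_s). \tag{10}$$

Node $i$ is therefore blocked at most $z(i)$ times. The cost is at most $\kappa$, so the flood is $w$-admissible.

**The second flood** has source $B=B_0\setminus N[H]$, where $H=\{i:z(i)\ge T\}$. Note that $T|N[H]|\le(\Delta+1)\kappa$. At time $s<T$, it blocks the nodes of its reached set $P''_s$ that lie in $N[H]$ or have $\psi<4T-s$.

For each $i\in P''_s$, there is then some $j\in N[i]\setminus N[H]$ with $\psi(j)\ge4T-s+1$. In particular $i,j\notin H$, and (9) gives

$$\psi(i)\ge4T-s-z(j). \tag{11}$$

So $i$ is blocked on account of its value of $\psi$ at most $\max_{j\in N[i]}z(j)$ times. These blocks cost at most $(\Delta+1)\kappa$ in total, as do the blocks in $N[H]$. Since

$$|B|\ge n/k-(\Delta+1)\kappa>2(\Delta+1)\kappa w,$$

this flood is also $w$-admissible.

A node $i\in P'_s\cap P''_s$ would have $\psi(i)<2T$ by (10) and $\psi(i)>2T$ by (11). The two floods do not meet, contradicting $T=m_w(G)$. ∎

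*Proof of Theorem 4.* Put $k=d+1$, take $w'$ from Lemma 16, and let $T=m^{(k)}_{w'}(G)\le4(d+1)m_w(G)$. Use the network of Appendix C.4 with length $T$, with $w'$ in place of $w$, and with $K=\max\{K(2,r),K(k,r)\}$. Let it record determinants as well. Its width is $O_d(\Delta w)$.

As before, conformations $X,X'$ with equal outputs differ by an isometry. If $X$ lies in an affine hyperplane, this isometry can be chosen to preserve orientation.

Otherwise, suppose it reverses orientation. Then $\Phi=\Omega_X-\Omega_{X'}=2\Omega_X$ is a nonzero $k$-linear form. It vanishes when one argument is orthogonal to the all-ones vector and to the columns of $X$. Lemmas 13 and 15 give $k$ floods that are $w'$-admissible, and so they meet. By Lemma 14, $\Phi$ is nonzero on the span of some input list, a contradiction. ∎

## Appendix D. Oversquashing and Approximation Proofs (Sections 4 and 6)

**Lemma 17.** *Consider two floods whose sources are at distance $\ell\ge1$. Suppose at most $\kappa$ pairs $(i,t)$ are blocked in one or both of them, where $\kappa$ is an integer. If their length is at least $\lceil\ell/2\rceil+\kappa$, they meet.*

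*Proof.* Take a shortest path between the sources, and a node $o$ on it within $\lceil\ell/2\rceil$ steps of both ends. For $t\ge\lceil\ell/2\rceil$, both floods reach $o$ at time $t$ unless some interior node of the path, at distance $s\ge1$ from $o$, is blocked at time $t-s$. Each blocked pair excludes at most one value of $t$, and at least $\kappa+1$ values are available. ∎

**Proof of Proposition 5.** Floods with intersecting sources meet at time $1$, so we may assume that sources are disjoint.

(1) If $D\le2$, any two closed neighbourhoods intersect, so any two floods meet at time $1$. If $D\ge3$, take two singleton sources at distance at least $3$, and block all of $P_t$ for $t<T$. Then $P_t=N[A]$ at all times.

(2) For the lower bound, take two singleton sources at distance $D$ and block nothing. For the upper bound, two admissible floods with disjoint sources have total cost at most $\lfloor(n-1)/w\rfloor$. Apply Lemma 17.

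(3) Let $S$ attain the minimum defining $\phi$, and put $b=e(S,V\setminus S)$. Suppose $(w(T-1)+1)\phi<1$. For each side $Y\in\{S,V\setminus S\}$, let $\partial Y$ be the nodes of $Y$ with a neighbour outside $Y$. Take the source $Y\setminus\partial Y$, and block $P_t\cap\partial Y$ for $t<T$. The flood stays in $Y$. It is admissible because

$$w(T-1)b<|S|-b\le|Y\setminus\partial Y|.$$

These two floods do not meet, which proves the lower bound.

For the upper bound, consider an admissible flood of length $T$. Put $B_t=A\cup Q_t$ and $a_t=|B_t|-\sum_{s>t}|Z_s|$. Then $a_0\ge1$, $a_t\le|B_t|\le n$, and

$$a_{t+1}\ge a_t+|N[B_t]\setminus B_t|.$$

So $a_t$ never decreases, and it grows by a factor at least $1+\phi/\Delta$ whenever $|B_t|\le n/2$. The latter happens for at most $\ln n/\ln(1+\phi/\Delta)\le2\Delta\phi^{-1}\ln n$ values of $t\in\{0,\dots,T-1\}$.

If $T>4\Delta\phi^{-1}\ln n$, any two admissible floods both have $|B_t|>n/2$ at some common time $t<T$. As $B_t\subseteq P_{t+1}$, they meet.

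(4) On a path, disjoint sources $A,A'$ are at distance $\ell\le D-(|A|-1)-(|A'|-1)$. Admissibility with $w\ge2$ gives $2\kappa\le|A|-1$ and $2\kappa'\le|A'|-1$. Hence $\lceil\ell/2\rceil+\kappa+\kappa'\le\lceil D/2\rceil$. Apply Lemma 17 and part 2. ∎

**Proof of Corollary 6.** The tree has radius $t$, diameter $2t$ and $n=2^{t+1}-1$ nodes. An edge at the root cuts off $2^t-1$ nodes, so $\phi^{-1}\ge2^t-1$. The lower bounds follow from Theorem 2 and Proposition 5(1)–(3). The upper bound follows from Theorems 3 and 4 and Proposition 5(2). ∎

**Proof of Proposition 7.** Put $r=2d+2$, $\kappa=\lfloor rn/(c-r+1)\rfloor$ and $T=\lceil D/2\rceil+\kappa$. Take a code of length $T$ satisfying Lemma 13.

For non-isomorphic $X,X'$, define $\Phi$ and $U_0$ as in Appendix C.4, and choose $j\ne l$ with $\Phi(e_j,e_l)\ne0$. The floods of $(\{j\},U_0)$ and $(\{l\},U_0)$ block only pairs that drop $U_0$, and there are at most $\kappa$ of these. They meet by Lemma 17. By Lemma 14, the span of some input list contains vectors $\alpha,\beta$ with $\Phi(\alpha,\beta)=\Phi(e_j,e_l)\ne0$. The outputs therefore differ.

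The lower bound follows from the remark in Appendix B.2 and Proposition 5, using $\phi^{-1}\ge(n-1)/2$. ∎

**Proof of Proposition 8.** After layer $s$, node $i$ encodes the family of vectors $x_{ji}$, indexed by the nodes $j$ within $s$ hops. Its vector channels hold the lexicographically first maximal independent subfamily, padded with zeros. Its scalars hold its label and the coefficients of all members of the family in this basis. The encoding is equivariant.

In the next layer, a node decodes its neighbours' families, shifts them by the relative positions, and encodes the enlarged family. The last layer outputs the label and all inner products within the family, together with all determinants in the case of $SO(d)$. These determine the family up to $\mathfrak G$. On a fixed labelled graph, the family determines the object stored by GWL. ∎

**Proof of Proposition 10.** (1) Some pair of nodes $j,l$ has different distances in the two conformations. Use a one-channel code that forwards $e_j$ and $e_l$ along the two halves of a shortest path between them. A midpoint records $\Lambda_X(e_j,e_l)$ by layer $\lceil D/2\rceil$.

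(2) Take all conformations obtained from $X^0$ of Appendix B.2 by moving each node at most one unit along the first axis. This compact set does not depend on the network. For each network in question, it contains two conformations with equal outputs in which some squared distance differs by $4$. Any readout errs by at least $2$ on one of them.

(3) Concatenate the records from Theorem 3 in the order of their labels. This gives a continuous invariant map $\mathcal R$ that separates non-isomorphic conformations. On a compact set $\mathcal K$, a continuous invariant function $f$ is constant on the fibres of the quotient map $\mathcal R:\mathcal K\to\mathcal R(\mathcal K)$. Hence $f=g\circ\mathcal R$ with $g$ continuous. An MLP approximates $g$ uniformly on the compact set $\mathcal R(\mathcal K)$. ∎
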